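# Short Proofs for the Fourier Method of Estimating the Central Subspace and the Central Mean Subspace

Claude

*Autonomous unpublished manuscript*

Zhu and Zeng (2006) showed that two Fourier candidate matrices span the central and central mean subspaces, and that their estimates are asymptotically normal when the predictors are standard normal. We give shorter proofs of both parts. For normal predictors, we read exhaustiveness off a factorization of the joint characteristic function, with no smoothness of the regression. We obtain asymptotic normality by expanding the square of a sample mean, with no theory of U-statistics. For the central subspace, these two arguments allow an arbitrary response. For the central mean subspace, they need moment conditions. For a general predictor density with convex support, and a differentiable regression for which the matrices are defined, we reduce the original argument to the equivalence of three statements. An example shows that some condition on the support, left implicit in the original, is necessary.

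KEY WORDS: Candidate matrix; Central mean subspace; Central subspace; Characteristic function; Exhaustiveness; Fourier transform.

## 1. INTRODUCTION

Consider the regression of a real response $Y$ on a random vector $\mathbf X\in\mathbb R^p$. For a subspace $\mathcal S$ of $\mathbb R^p$, write $\mathbf P$ for the orthogonal projection onto $\mathcal S$, and put $\mathbf Q=\mathbf I_p-\mathbf P$. The *central subspace* $\mathcal S_{Y|\mathbf X}$ (Cook 1998) and the *central mean subspace* $\mathcal S_{E[Y|\mathbf X]}$ (Cook and Li 2002) are, when they exist, the smallest subspaces for which, respectively,

$$Y\perp\!\!\!\perp\mathbf X\mid\mathbf{PX}\qquad\text{and}\qquad E[Y|\mathbf X]=E[Y|\mathbf{PX}].\tag{1}$$

A candidate matrix $\mathbf M$ is *exhaustive* if its column space $\mathcal S(\mathbf M)$ equals the subspace sought. Sliced inverse regression (Li 1991), for instance, need not be exhaustive even when $\mathbf X$ is normal.

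Zhu and Zeng (2006) built candidate matrices from the Fourier transform of a density-weighted gradient. Their main result has two parts: the matrices are exhaustive (their props. 3 and 6), and for standard normal predictors their explicit estimates are asymptotically normal (their thms. 1 and 2). The proof of the first part has several stages. It shows, by contradiction and a change of basis, that gradients span the central mean subspace. It repeats this for the conditional density, writes the central subspace as a sum of central mean subspaces, and transfers the spans by Fourier inversion. The second part rests on the Hoeffding decomposition.

Later work has mainly widened the method. Zeng and Zhu (2010) allowed other integral transforms, and De Alwis, Samadi, and Weng (2022) refer to these two articles for proofs. Yin and Li (2011) allowed other transformations of the response. Yuan, Xu, Kpotufe, and Hsu (2024) proved exhaustiveness of a related smoothed gradient matrix by a Hermite expansion and a minimality argument. Closest to our purpose, Xu, Jia, Chen, and Chen (2026, suppl. sec. S6) gave a self-contained treatment of the Zhu–Zeng matrix that uses Fourier uniqueness and permits a nonsmooth link. Its stated scope is a single index, normal predictors, and an independent additive error.

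In this article we prove both parts for any structural dimension. For normal predictors, the key observation is that the vector field defining the matrix is, up to a nonzero scalar factor, a gradient *in the frequency variable*. Integrating this gradient gives (1) directly. For general predictors, we keep the original use of Fourier uniqueness and of the null space of the matrix, and remove the intermediate stages. For the estimate, we expand a square.

The ingredients have precedents. The differential equation for the normal characteristic function underlies the Stein–Tikhomirov method (Tikhomirov 1980) and the normality test of Ebner, Henze, and Strieder (2020). Related moment vectors are used in non-Gaussian component analysis (Blanchard, Kawanabe, Sugiyama, Spokoiny, and Müller 2006). Yin and Li (2011, lemma 2.1) identify a subspace through the subspaces that contain it, as we do. Expanding a square in a Hilbert space is familiar for weighted $L^2$ statistics (Baringhaus, Ebner, and Henze 2017). Our contribution is to combine these ideas into a short proof of Zhu and Zeng's result.

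Section 2 treats exhaustiveness, and Section 3 treats estimation. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes. All proofs are in the Appendix, and none uses a result of Zhu and Zeng (2006). We write $\tau$ for transpose and $|\cdot|$ for the Euclidean norm.

## 2. CENTRAL SUBSPACE AND CENTRAL MEAN SUBSPACE

We handle the two subspaces together. In the *FC case*, let $T(y,t)=e^{\imath ty}$. In the *FM case*, let $T(y,t)=y$ and assume $E|Y|<\infty$. Put $m(\mathbf x,t)=E[T(Y,t)|\mathbf X=\mathbf x]$, computed from one version of the conditional distribution, so that $m$ is continuous in $t$. Call $\mathcal S$ *sufficient* if

$$E[T(Y,t)|\mathbf X]=E[T(Y,t)|\mathbf{PX}]\quad\text{almost surely, for each }t\in\mathbb R.\tag{2}$$

A distribution is determined by its characteristic function at rational arguments. Hence (2) is the first condition of (1) in the FC case, and it is the second in the FM case. To prove that $\mathbf M$ is exhaustive, it is therefore enough to show that *$\mathcal S$ is sufficient exactly when it contains $\mathcal S(\mathbf M)$*.

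Let $K(\boldsymbol\omega)$ and $k(t)$ be positive weights on $\mathbb R^p$ and $\mathbb R$. In the FM case nothing depends on $t$, and we take $\int k=1$. For $\mathbb C^p$-valued functions of $(\boldsymbol\omega,t)$, define

$$[\boldsymbol\alpha,\boldsymbol\beta]=\operatorname{Re}\iint\boldsymbol\alpha\bar{\boldsymbol\beta}^{\tau}K(\boldsymbol\omega)k(t)\,d\boldsymbol\omega\,dt,\qquad\|\boldsymbol\alpha\|^2=\operatorname{tr}[\boldsymbol\alpha,\boldsymbol\alpha].$$

When $\|\boldsymbol\alpha\|<\infty$, the matrix $[\boldsymbol\alpha,\boldsymbol\alpha]$ is nonnegative definite and $\operatorname{tr}(\mathbf Q[\boldsymbol\alpha,\boldsymbol\alpha]\mathbf Q)=\|\mathbf Q\boldsymbol\alpha\|^2$. Thus

$$\mathcal S([\boldsymbol\alpha,\boldsymbol\alpha])\subseteq\mathcal S\iff\mathbf Q\boldsymbol\alpha=\mathbf 0\ \text{almost everywhere}.\tag{3}$$

### 2.1 General Predictors

Let $\mathbf X$ have density $f$. The matrices $\mathbf M_{\rm FC}$ and $\mathbf M_{\rm FM}$ of Zhu and Zeng are the two cases of

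$$\mathbf M=[\boldsymbol\phi,\boldsymbol\phi],\qquad\boldsymbol\phi(\boldsymbol\omega,t)=\int e^{\imath\boldsymbol\omega^\tau\mathbf x}\,\nabla_{\mathbf x}m(\mathbf x,t)\,f(\mathbf x)\,d\mathbf x.\tag{4}$$

**Theorem 1.** Suppose that $\Omega=\{f>0\}$ is open, that each $m(\cdot,t)$ is differentiable on $\Omega$, and that the integrals in (4) converge absolutely. Then $\mathcal S(\mathbf M)$ lies in every sufficient subspace. If $\Omega$ is convex, for example if $\Omega=\mathbb R^p$, then $\mathcal S(\mathbf M)$ is itself sufficient. It then equals $\mathcal S_{Y|\mathbf X}$ in the FC case and $\mathcal S_{E[Y|\mathbf X]}$ in the FM case.

Convexity is used once, to pass from a vanishing directional derivative to constancy in that direction. Zhu and Zeng take this step in the proof of their equation (5) without stating a condition on the support. With no such condition the conclusion is false (Example 1). Our proof applies unchanged to a nonconvex $\Omega$ whenever that step is valid.

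### 2.2 Normal Predictors

From now on, $K$ and $k$ are the densities of $\mathrm N(\mathbf 0,a\mathbf I_p)$ and $\mathrm N(0,b)$, where $a,b>0$ are Zhu and Zeng's $\sigma_{\rm W}^2$ and $\sigma_{\rm T}^2$. The matrices that they estimate, $\mathbf M_{\rm FCN}$ and $\mathbf M_{\rm FMN}$, are the two cases of

$$\mathbf M_{\rm N}=[\boldsymbol\phi_{\rm N},\boldsymbol\phi_{\rm N}],\qquad\boldsymbol\phi_{\rm N}=E\boldsymbol\xi,\qquad\boldsymbol\xi(\boldsymbol\omega,t)=(\mathbf X-\imath\boldsymbol\omega)\,e^{\imath\boldsymbol\omega^\tau\mathbf X}\,T(Y,t).\tag{5}$$

They reach (5) from (4) through integration by parts. We work with (5) directly, so the next result is independent of Theorem 1.

**Theorem 2.** Let $\mathbf X\sim\mathrm N(\mathbf 0,\mathbf I_p)$. For every response $Y$, we have $\mathcal S(\mathbf M_{\rm FCN})=\mathcal S_{Y|\mathbf X}$. If $E[|Y|(1+|\mathbf X|)]<\infty$, then also $\mathcal S(\mathbf M_{\rm FMN})=\mathcal S_{E[Y|\mathbf X]}$.

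The response may be discrete and the regression discontinuous. The existence of the two subspaces is part of the conclusion. The same proof turns the inclusion in Zhu and Zeng's proposition 9, under their weak normality condition, into an equality.

**Proposition 1.** Suppose that $E|\mathbf X|<\infty$ and that $\mathcal S_{Y|\mathbf X}$ exists. Suppose also that, for $\mathcal S=\mathcal S_{Y|\mathbf X}$, the vector $\mathbf{QX}$ is $\mathrm N(\mathbf 0,\mathbf Q)$ and independent of $\mathbf{PX}$. Then $\mathcal S(\mathbf M_{\rm FCN})=\mathcal S_{Y|\mathbf X}$.

## 3. ESTIMATION OF CANDIDATE MATRICES

Let $\mathbf z_i=(\mathbf x_i,y_i)$ be independent copies of $(\mathbf X,Y)$, and let $\boldsymbol\xi_i$ be the corresponding copies of $\boldsymbol\xi$. With $\mathbf d=\mathbf x_1-\mathbf x_2$,

$$\mathbf J(\mathbf z_1,\mathbf z_2):=[\boldsymbol\xi_1,\boldsymbol\xi_2]=\ell(y_1,y_2)\,e^{-a|\mathbf d|^2/2}\left\{a\mathbf I_p+(\mathbf x_1+a\mathbf d)(\mathbf x_2-a\mathbf d)^\tau\right\},\tag{6}$$

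where $\ell=e^{-b(y_1-y_2)^2/2}$ in the FC case and $\ell=y_1y_2$ in the FM case. These are the kernels (25) and (28) of Zhu and Zeng. Their estimate is therefore

$$\hat{\mathbf M}_{\rm N}=\frac1{n^2}\sum_{i,j=1}^n\mathbf J(\mathbf z_i,\mathbf z_j)=[\hat{\boldsymbol\phi},\hat{\boldsymbol\phi}],\qquad\hat{\boldsymbol\phi}=\frac1n\sum_{i=1}^n\boldsymbol\xi_i.$$

Define $\mathbf J^{(1)}(\mathbf z)=E[\mathbf J(\mathbf z,\mathbf z_2)+\mathbf J(\mathbf z,\mathbf z_2)^\tau]$, and let vec stack the columns of a matrix.

**Theorem 3.** Let $\mathbf X\sim\mathrm N(\mathbf 0,\mathbf I_p)$. In the FM case, assume that $\mathbf J(\mathbf z_1,\mathbf z_2)$ has finite second moments. Then $\mathbf M_{\rm N}=E\mathbf J(\mathbf z_1,\mathbf z_2)$ and

$$\hat{\mathbf M}_{\rm N}=\mathbf M_{\rm N}+\frac1n\sum_{i=1}^n\left\{\mathbf J^{(1)}(\mathbf z_i)-2\mathbf M_{\rm N}\right\}+\mathbf R_n,\tag{7}$$

where $\mathbf R_n$ is nonnegative definite and $o_p(n^{-1/2})$. Moreover,

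$$\sqrt n\,\operatorname{vec}(\hat{\mathbf M}_{\rm N}-\mathbf M_{\rm N})\xrightarrow{\mathcal L}\mathrm N\left(\mathbf 0,\operatorname{cov}[\operatorname{vec}\mathbf J^{(1)}(\mathbf z_1)]\right).$$

In the FC case, $E\mathbf R_n=\{(1+a)\mathbf I_p-\mathbf M_{\rm FCN}\}/n$ exactly.

The FC case is Zhu and Zeng's theorem 1, whose moment assumption holds automatically. The FM case is their theorem 2, with the same hypothesis.

## 4. EXAMPLES

*Example 1 (The support matters).* Let $p=1$, and let $X$ have a smooth density that is positive exactly on $(-2,-1)\cup(1,2)$. Let $Y=g(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Take $g$ smooth, equal to 0 on the first interval and to 1 on the second. Both central subspaces exist and equal $\mathbb R$. However, $\nabla_x m$ vanishes on the support, so $\mathbf M_{\rm FC}=\mathbf M_{\rm FM}=0$.

*Example 2 (Heavy tails in the FM case).* Let $X$ and $\varepsilon$ be independent standard normal variables, and let $Y=(1+X^2)^{-3/4}e^{X^2/4}\varepsilon$. The function
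$$v(x)=(1+x^2)\,E[Y^2|X=x]\,f(x)$$
is proportional to $(1+x^2)^{-1/2}$, so it is square integrable but not integrable. By (6), for some constants $C$ and $C'$,

$$E\mathbf J^2\le C\iint v(x_1)v(x_2)\,e^{-a(x_1-x_2)^2/2}\,dx_1\,dx_2\le C'\int v^2<\infty.$$

Thus Theorem 3 applies, although $E\|\boldsymbol\xi\|^2=\infty$. By the strong law, the diagonal terms of $\hat{\mathbf M}_{\rm N}$ do not sum to $O_p(n^{-1})$. Zhu and Zeng use that bound for their theorem 1 and omit the proof of their theorem 2 as similar. The last part of our proof of Theorem 3 is needed only to cover responses of this kind.

## 5. CONCLUSION

For normal predictors, the theory of the Fourier method follows from two facts: $\boldsymbol\phi_{\rm N}$ is a scalar multiple of a gradient, and $\hat{\mathbf M}_{\rm N}$ is the square of a sample mean. For a general density with convex support and a differentiable regression, Fourier uniqueness and integration along a segment give exhaustiveness. No conditional density, choice of basis, sum of central mean subspaces, inversion formula, or Hoeffding decomposition is needed. As in the original theorems, the limit law takes the standardization of $\mathbf X$ as known and the tuning parameters as fixed.

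## APPENDIX: PROOFS

By *Fourier uniqueness* we mean that a finite complex measure on a Euclidean space is determined by its Fourier transform.

### Proof of Theorem 1

Fix any subspace $\mathcal S$, and consider three statements.

- (a) $\mathcal S(\mathbf M)\subseteq\mathcal S$.
- (b) For almost every $t$, $\mathbf Q\nabla_{\mathbf x}m(\cdot,t)=\mathbf 0$ almost everywhere on $\Omega$.
- (c) For every $t$ and every $\mathbf v\perp\mathcal S$, $m(\mathbf x+\mathbf v,t)=m(\mathbf x,t)$ for almost every $\mathbf x\in\Omega\cap(\Omega-\mathbf v)$.

By continuity, "almost every" in (c) can be replaced by "every." So (c) says that each $m(\cdot,t)$ is a function of $\mathbf{Px}$ on $\Omega$, that is, that $\mathcal S$ is sufficient.

By (3), statement (a) says that the continuous function $\mathbf Q\boldsymbol\phi(\cdot,t)$ vanishes for almost every $t$. This function is the Fourier transform of $f\,\mathbf Q\nabla_{\mathbf x}m(\cdot,t)$, so (a) and (b) are equivalent. Differentiation shows that (c) implies (b), which proves the first assertion.

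If $\Omega$ is convex and (b) holds, integrate along the segments from $\mathbf x$ to $\mathbf x+\mathbf v$. By Fubini's theorem this gives (c) for almost every $t$, and continuity in $t$ gives it for all $t$. (The gradient need not be continuous, because an everywhere differentiable function on an interval is the integral of its derivative whenever the latter is integrable; see Rudin 1987, thm. 7.21.) Taking $\mathcal S=\mathcal S(\mathbf M)$ completes the proof. ∎

### Proof of Theorem 2

Let $c(\boldsymbol\omega,t)=E[T(Y,t)e^{\imath\boldsymbol\omega^\tau\mathbf X}]$. By dominated convergence, $\boldsymbol\phi_{\rm N}$ is continuous and

$$\nabla_{\boldsymbol\omega}\left\{e^{|\boldsymbol\omega|^2/2}c(\boldsymbol\omega,t)\right\}=\imath\,e^{|\boldsymbol\omega|^2/2}\,\boldsymbol\phi_{\rm N}(\boldsymbol\omega,t).$$

By (3), $\mathcal S$ contains $\mathcal S(\mathbf M_{\rm N})$ exactly when the function in braces is constant along $\mathcal S^\perp$. That is,

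$$\mathcal S(\mathbf M_{\rm N})\subseteq\mathcal S\iff c(\boldsymbol\omega,t)=c(\mathbf P\boldsymbol\omega,t)\,e^{-|\mathbf Q\boldsymbol\omega|^2/2}\quad\text{for all }\boldsymbol\omega,t.\tag{A.1}$$

Because $\mathbf{QX}$ is $\mathrm N(\mathbf 0,\mathbf Q)$ and independent of $\mathbf{PX}$, the equation in (A.1) reads

$$E\left\{E[T(Y,t)|\mathbf X]\,e^{\imath\boldsymbol\omega^\tau\mathbf X}\right\}=E\left\{E[T(Y,t)|\mathbf{PX}]\,e^{\imath\boldsymbol\omega^\tau\mathbf X}\right\}.$$

By Fourier uniqueness, this holds for all $\boldsymbol\omega$ and $t$ exactly when (2) does. ∎

### Proof of Proposition 1

The derivation of (A.1) did not use normality. In the FC case, $c$ is the characteristic function of $(\mathbf X,Y)$. The factorization in (A.1) thus says that $\mathbf{QX}$ is $\mathrm N(\mathbf 0,\mathbf Q)$ and independent of $(\mathbf{PX},Y)$. Any $\mathcal S$ with this property is sufficient, so $\mathcal S(\mathbf M_{\rm FCN})\supseteq\mathcal S_{Y|\mathbf X}$. By (1) and the hypothesis, $\mathcal S_{Y|\mathbf X}$ has this property, which gives the reverse inclusion. ∎

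### Proof of Equation (6)

The integral over $t$ gives $\ell$. Against $e^{\imath\boldsymbol\omega^\tau\mathbf d}K(\boldsymbol\omega)\,d\boldsymbol\omega$, the constant 1 integrates to $\kappa=e^{-a|\mathbf d|^2/2}$. Differentiating in $\mathbf d$ shows that $\imath\boldsymbol\omega$ integrates to $-a\kappa\mathbf d$, and $\boldsymbol\omega\boldsymbol\omega^\tau$ to $\kappa(a\mathbf I_p-a^2\mathbf d\mathbf d^\tau)$. Now expand $(\mathbf x_1-\imath\boldsymbol\omega)(\mathbf x_2+\imath\boldsymbol\omega)^\tau$. ∎

### Proof of Theorem 3

Put $\boldsymbol\Delta=\hat{\boldsymbol\phi}-\boldsymbol\phi_{\rm N}$. Whenever $E\|\boldsymbol\xi\|<\infty$, Fubini's theorem gives $E\mathbf J=\mathbf M_{\rm N}$ and $\mathbf J^{(1)}(\mathbf z_i)=[\boldsymbol\xi_i,\boldsymbol\phi_{\rm N}]+[\boldsymbol\phi_{\rm N},\boldsymbol\xi_i]$. The expansion

$$[\hat{\boldsymbol\phi},\hat{\boldsymbol\phi}]=\mathbf M_{\rm N}+[\boldsymbol\Delta,\boldsymbol\phi_{\rm N}]+[\boldsymbol\phi_{\rm N},\boldsymbol\Delta]+[\boldsymbol\Delta,\boldsymbol\Delta]$$

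is then exactly (7), with $\mathbf R_n=[\boldsymbol\Delta,\boldsymbol\Delta]$ nonnegative definite.

In the FC case, (6) gives $[\boldsymbol\xi,\boldsymbol\xi]=a\mathbf I_p+\mathbf{XX}^\tau$, so $E\|\boldsymbol\xi\|^2<\infty$. Since $\boldsymbol\Delta$ is an average of independent centered terms,

$$E\mathbf R_n=\frac{E[\boldsymbol\xi,\boldsymbol\xi]-\mathbf M_{\rm N}}n=\frac{(1+a)\mathbf I_p-\mathbf M_{\rm N}}n.$$

Markov's inequality applied to the trace yields $\mathbf R_n=O_p(n^{-1})$. The summands in (7) are centered. They are also square integrable, because the entries of $\mathbf J^{(1)}(\mathbf z_i)$ are bounded by $2\|\boldsymbol\xi_i\|\|\boldsymbol\phi_{\rm N}\|$. The central limit theorem finishes the FC case. The same argument finishes the FM case when $E\|\boldsymbol\xi\|^2<\infty$.

*Heavy tails in the FM case.* Here $\|\boldsymbol\xi\|=|Y|\rho$, where $\rho=(pa+|\mathbf X|^2)^{1/2}$. By Jensen's inequality, $\mathbf J^{(1)}(\mathbf z_1)$ is square integrable. It is therefore enough to prove that $E\|\boldsymbol\xi\|^{3/2}<\infty$ and that $\|\boldsymbol\Delta\|^2=o_p(n^{-1/2})$.

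The matrix in braces in (6) has trace

$$pa+\tfrac14|\mathbf x_1+\mathbf x_2|^2-\left(a+\tfrac12\right)^2|\mathbf d|^2.$$

Hence there are $\gamma,\delta>0$ such that $|\operatorname{tr}\mathbf J|\ge\gamma|y_1y_2|$ whenever $|\mathbf d|\le\delta$. Partition $\mathbb R^p$ into a grid of cubes of diameter $\delta$. For every cube $C$,

$$\gamma^2\left(E[Y^2I_{[\mathbf X\in C]}]\right)^2\le E(\operatorname{tr}\mathbf J)^2<\infty.$$

This bound is uniform in $C$, so summing over the cubes gives $E[Y^2\rho^{-p-1}]<\infty$. All moments of $\rho$ are finite, and

$$\|\boldsymbol\xi\|^{3/2}=(Y^2\rho^{-p-1})^{3/4}(\rho^{3p+9})^{1/4}\le Y^2\rho^{-p-1}+\rho^{3p+9}.$$

Thus $E\|\boldsymbol\xi\|^{3/2}<\infty$.

The last step is the usual symmetrization proof of an inequality of von Bahr and Esseen (1965). Let $\boldsymbol\eta_i=\boldsymbol\xi_i-\boldsymbol\xi_i'$, where the $\boldsymbol\xi_i'$ form an independent copy of the sample, and let $\epsilon_i$ be independent random signs. Apply Jensen's inequality, first over the copies and then over the signs:

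$$E\|n\boldsymbol\Delta\|^{3/2}\le E\Big\|\sum_i\epsilon_i\boldsymbol\eta_i\Big\|^{3/2}\le E\Big(\sum_i\|\boldsymbol\eta_i\|^2\Big)^{3/4}\le nE\|\boldsymbol\eta_1\|^{3/2}.$$

Therefore $\operatorname{tr}\mathbf R_n=\|\boldsymbol\Delta\|^2=O_p(n^{-2/3})=o_p(n^{-1/2})$. ∎
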